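\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,latexsym}
\usepackage[centertags]{amsmath}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\Enum}{\mathbb{E}}
\newcommand{\Pnum}{\mathbb{P}}
\newcommand{\Nnum}{\mathbb{N}}
\newcommand{\Znum}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vep}{\varepsilon}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}
\title{Range-Renewal Speed and Entropy for Stationary Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note relates the number $R_n$ of distinct values among $n$ terms of a discrete stationary
ergodic sequence to its entropy. For each prescribed $\beta$-mixing rate we find the exact
worst-case order of $\Enum R_n$ when the entropy rate is finite. When the entropy rate is
infinite, we give an exact series test for the regular speeds $f$ for which $R_n/f(n)$ must be
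unbounded. We also show that the i.i.d.\ theorem of Chen, Xie and Ying holds for all sequences
with a given $\beta$-mixing rate if and only if that rate is faster than every power.
\end{abstract}

In \cite{CXY-note} Chen, Xie and Ying compare the number $R_n$ of distinct values in $n$
independent samples from a discrete law $\pi$ with the entropy $S(\pi):=-\sum_x\pi_x\log\pi_x$.
Their theorem states that $R_n/n\to0$ almost surely and that
\begin{align}
S(\pi)<\infty &\ \Longrightarrow\ \lim_{n\to\infty}\frac{\log n}{n}\,R_n=0
\ \hbox{ a.s.},\label{eq: old-finite}\\
S(\pi)=\infty &\ \Longrightarrow\ \varlimsup_{n\to\infty}\frac{(\log n)^{1+\vep}}{n}\,R_n=\infty
\ \hbox{ a.s., for every }\vep>0.\label{eq: old-infinite}
\end{align}
Their proof uses the strong law
\begin{equation}\label{eq: SLLN}
R_n/\Enum R_n\to1\ \hbox{ a.s.},
\end{equation}
which holds for i.i.d.\ samples from any discrete law with infinitely many atoms
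\cite{Karlin,CXY}.

For i.i.d.\ models a sharper statement is available. The identity
$S(\pi)=\sum_{n\ge1}(\Enum R_{n+1}-\Enum R_n)/n$, which underlies the entropy estimator of Zhang
\cite{Zhang}, combines with (\ref{eq: SLLN}) to show that $S(\pi)<\infty$ exactly when
$\sum_n R_n/n^2<\infty$ almost surely. We regard this criterion as known. Both of its ingredients
use independence. For dependent sequences, D\k{e}bowski \cite{Debowski} describes the general shape
of $\Enum R_n$ under stationarity, and Grabchak, Kelbert and Paris \cite{GKP} study occupancy in a
regime switching model. Gemelos and Weissman \cite{GW} relate the entropy rate of a process to
that of its pattern of repetitions. We know of no earlier bounds for $R_n$ in terms of entropy and
a mixing rate.

Here we drop independence. Theorem \ref{thm: rate} bounds the range-renewal speed according to
whether the entropy rate is finite or infinite. Theorem \ref{thm: marginal} does the same for
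$S(\pi)$. Theorem \ref{thm: sharp} turns these bounds into necessary and sufficient conditions for
every prescribed mixing rate.

\medskip
By a \emph{model} we mean a stationary ergodic sequence $X=(X_i)_{i\in\Znum}$ with values in a
countable set, which we identify with $\Nnum$. Let $\pi$ be the law of $X_0$, let
$\cF_i:=\sigma(X_s:s\le i)$, and put
$$
R_n:=\#\{X_1,\dots,X_n\},\qquad T_k:=\min\{n:R_n=k\}.
$$
If $\pi$ has infinite support, all $T_k$ are almost surely finite. The \emph{entropy rate} is the
Kolmogorov--Sinai entropy
$$
h:=\sup_M H\bigl(X_1\wedge M\,\big|\,X_i\wedge M,\ i\le0\bigr),
$$
where $H$ denotes Shannon entropy. It does not increase under stationary codings
\cite[Ch.~4]{Walters}. Conditioning on all of $\cF_0$ and letting $M\to\infty$ gives the first of
the inequalities
\begin{equation}\label{eq: h}
H(X_1\mid\cF_0)\le h\le S(\pi).
\end{equation}
Thus $h=S(\pi)$ for i.i.d.\ models. In general $h$ may be finite while $S(\pi)$ is infinite; see
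\cite{Gurevich}.

We use the usual mixing coefficients \cite{Bradley}. For $g\ge1$ put
$$
\alpha(g):=\sup|\Pnum(A\cap B)-\Pnum(A)\Pnum(B)|,\qquad
\phi(g):=\sup|\Pnum(B\mid A)-\Pnum(B)|,
$$
where $A\in\cF_0$, $\Pnum(A)>0$ and $B\in\sigma(X_s:s\ge g)$. Let $\beta(g)$ be the total variation
distance (supremum over measurable sets) between the joint law of $(X_s)_{s\le0}$ and
$(X_s)_{s\ge g}$ and the product of their laws. Then $\alpha\le\beta\le\phi$. For a non-increasing
$a:\Nnum\to[0,1]$ define
$$
\hat a(t):=\min_{g\in\Nnum}\Bigl\{a(g)+\frac gt\Bigr\},\qquad t>0.
$$
This function decreases to $\inf a$ as $t\to\infty$. Since $g\ge1$, it satisfies
\begin{equation}\label{eq: hat}
\hat a(t)\ge\frac1t,\qquad \hat a(2t)\le\hat a(t)-\frac1{2t}.
\end{equation}
Some of our statements assume
\begin{equation}\label{eq: Dini}
\sum_{n\ge1}\frac{\alpha(n)}{n}<\infty,
\end{equation}
a condition of a type familiar from strong laws for bounded mixing sequences \cite{Berbee}.

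\begin{thm}\label{thm: rate}
Let $X$ be a model.

\noindent (1) If $h<\infty$, then for every $C>0$ we have $\Enum R_n\le n\,\hat\beta(C\log n)$ for
all large $n$. If in addition (\ref{eq: Dini}) holds, then almost surely, for every $C>0$,
\begin{equation}\label{eq: upper}
R_n\le n\,\hat\beta(C\log n)\quad\hbox{for all large }n.
\end{equation}

\noindent (2) If $h=\infty$, then almost surely
\begin{equation}\label{eq: lower}
\sum_{k\ge1}\Bigl[\frac1{T_k}+\frac{\hat\alpha(T_k)}{k}\Bigr]=\infty .
\end{equation}
If in addition (\ref{eq: Dini}) holds, then $\sum_n R_n/n^2=\infty$ almost surely.
\end{thm}

For i.i.d.\ models $\hat\beta(t)=1/t$, so the theorem contains (\ref{eq: old-finite}) and
(\ref{eq: old-infinite}).

\medskip
\noindent\textit{Proof}.\;
(1) Write $I_i:=-\log\pi_{X_i}$. At most $e^\ell$ values $x$ have $\pi_x\ge e^{-\ell}$, so
\begin{equation}\label{eq: split}
R_n\le e^{\ell}+\sum_{i=1}^n 1_{\{I_i>\ell\}},\qquad \ell>0.
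\end{equation}
We first show that for every $C>0$
\begin{equation}\label{eq: tail}
\Pnum(I_0>\ell)\le\hat\beta(C\ell)\quad\hbox{for all large }\ell .
\end{equation}

Let $Z_i$ be the value of $-\log\Pnum(X_i=x\mid\cF_{i-1})$ at $x=X_i$. These variables are
non-negative and identically distributed, and $\Enum Z_1\le h<\infty$ by (\ref{eq: h}). For $g\ge1$
put $Q(x):=\Pnum(X_g=x\mid\cF_0)$. Given $\cF_0$, the observed word $X_1\cdots X_g$ has probability
$e^{-(Z_1+\dots+Z_g)}$. Hence $Q(X_g)\ge e^{-(Z_1+\dots+Z_g)}$. The $\cF_0$-measurable set
$$
V:=\{x:\ Q(x)\ge e^{-\ell/2},\ \pi_x<e^{-\ell}\}
$$
has at most $e^{\ell/2}$ elements. So $\pi(V)\le e^{-\ell/2}$, and therefore
$\Pnum(X_g\in V)\le\beta(g)+e^{-\ell/2}$. It follows that
\begin{equation}\label{eq: tail-g}
\Pnum(I_0>\ell)=\Pnum(I_g>\ell)\le\beta(g)+e^{-\ell/2}+\Pnum(Z_1+\dots+Z_g>\ell/2).
\end{equation}
Fix $z>0$ with $\Enum(Z_1-z)^+\le1/(8C)$, and let $g=g(\ell)$ attain the minimum in
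$\hat\beta(C\ell)$. Since $g/(C\ell)\le\hat\beta(C\ell)-\inf\beta\to0$, we have $gz\le\ell/4$ for
large $\ell$. For such $\ell$ Markov's inequality gives
$$
\Pnum(Z_1+\dots+Z_g>\ell/2)\le\Pnum\Bigl(\sum_{i=1}^g(Z_i-z)^+>\frac\ell4\Bigr)
\le\frac{g}{2C\ell}.
$$
Also $e^{-\ell/2}\le g/(2C\ell)$ for large $\ell$. So (\ref{eq: tail-g}) implies (\ref{eq: tail}).

Now use (\ref{eq: tail}) with $8C$ in place of $C$, and then (\ref{eq: hat}). For large $n$ we get
\begin{equation}\label{eq: room}
\Pnum(I_0>\ell)\le\hat\beta(C\log n)-\frac1{2C\log n}
\qquad\hbox{whenever }\ell\ge\tfrac14\log n .
\end{equation}
The bound on $\Enum R_n$ follows from (\ref{eq: split}) with $\ell=\frac12\log n$.

For (\ref{eq: upper}), put $n_j:=2^{2^j}$ and $\ell_j:=\frac12\log n_j$. For a given $j\ge2$ let
$m:=n_{j-1}$, $g:=n_{j-2}$ and
$$
\xi_i:=1_{\{I_i>\ell_j\}}-\Pnum(I_0>\ell_j),\qquad
D_s:=\frac1m\sum_{i=s+1}^{s+m}\xi_i,\qquad
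D^*_j:=\sup_{n\ge1}\frac1n\sum_{s=0}^{n-1}|D_s|.
$$
The variable $\Enum(\xi_i\mid\cF_{i-g})$ has mean zero. Integrating it over the set where it is
positive shows that its $L^1$ norm is at most $2\alpha(g)$. The differences
$\xi_i-\Enum(\xi_i\mid\cF_{i-g})$ are bounded by $1$, and two of them are orthogonal when their
indices differ by at least $g$. Hence
$$
\Enum|D_0|\le2\alpha(g)+\sqrt{2g/m}=2\alpha(n_{j-2})+\sqrt{2/n_{j-2}}=:e_j .
$$
Since $\sum_{n_{j-1}\le n<n_j}\alpha(n)/n\ge2^{j-1}\alpha(n_j)\log2$, condition (\ref{eq: Dini})
gives $\sum_j2^je_j<\infty$. By the maximal ergodic inequality,
$\Pnum(D_j^*>\lambda2^{-j})\le2^je_j/\lambda$ for every $\lambda>0$. The Borel--Cantelli lemma then
shows that $2^jD_j^*\to0$ almost surely.

Let $n_j\le n<n_{j+1}$. Then $\ell_j\ge\frac14\log n$, $e^{\ell_j}=m\le\sqrt n$ and
$\log n\le2^{j+1}$. The sums $\sum_{i=1}^n\xi_i$ and $\sum_{s=0}^{n-1}D_s$ differ by at most $2m$.
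So (\ref{eq: split}) gives, almost surely,
$$
\frac{R_n}n\le\Pnum(I_0>\ell_j)+D_j^*+\frac3{\sqrt n}
=\Pnum(I_0>\ell_j)+o\Bigl(\frac1{\log n}\Bigr).
$$
Together with (\ref{eq: room}) this proves (\ref{eq: upper}).

\medskip
(2) We use the recency rank from move-to-front coding \cite{Ryabko,BSTW,Elias}. Let $s<i$ be the
last time before $i$ with $X_s=X_i$; it exists by Poincar\'e recurrence. Put
$\rho_i:=\#\{X_{s+1},\dots,X_i\}$, which is $\cF_i$-measurable. If the values seen before time $i$
are listed from the most recent one backwards, then $X_i$ is in position $\rho_i$.

The standard entropy bound for this code goes as follows. Let $\rho_0'$ be the rank at time $0$
for the sequence $(X_i\wedge M)$. Then $\rho_0'\le\rho_0$, and $\rho'_0$ together with
$(X_i\wedge M)_{i<0}$ determines $X_0\wedge M$. Gibbs' inequality for the weights $1/(k(k+1))$ gives
$$
H(X_0\wedge M\mid X_i\wedge M,\ i<0)\le H(\rho_0')\le\log2+2\,\Enum\log\rho_0 .
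$$
So $h=\infty$ forces $\Enum\log\rho_0=\infty$. With $p_k:=\Pnum(\rho_0>k)$, this gives
\begin{equation}\label{eq: pk}
\sum_{k\ge1}p_k/k=\infty .
\end{equation}

The main step is the inequality
\begin{equation}\label{eq: key}
p_k\cdot\Pnum(R_n\le k)\le\hat\alpha(n)+\frac kn,\qquad k,n\ge1 .
\end{equation}
To prove it, fix $g\ge1$ and call the integer interval $[i+g,\,i+g+n)$ the \emph{window} of $i$.
Let $A_i:=\{\rho_i>k\}$, and let $B_i$ be the event that $X$ takes at most $k$ values in the window
of $i$. On $B_i$, a time $s$ in the window has $\rho_s\le k$ unless $X_s$ appears there for the
first time. So $A_s$ occurs for at most $k$ times $s$ in the window. (This count is the one used
for paging in \cite{ST}.)

Suppose that $i$ is the first time in $[1,n]$ at which $A_i\cap B_i$ occurs. Every such time in
$[1,n]$ lies in $[i,i+g)$ or in the window of $i$. Hence there are never more than $g+k$ such
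times. By stationarity,
$$
\frac{g+k}{n}\ge\Pnum(A_0\cap B_0)\ge p_k\cdot\Pnum(R_n\le k)-\alpha(g).
$$
Minimizing over $g$ gives (\ref{eq: key}).

To pass to an almost sure statement we use a standard observation.
\begin{quote}
$(*)$ Let $Y_k\ge0$ be random variables. Suppose that for every $\delta\in(0,1)$ there are constants
$c_k\ge0$ with $\sum_kc_k=\infty$ and $\Pnum(Y_k<c_k)\le\delta$ for all $k$. Then
$\sum_kY_k=\infty$ almost surely.
\end{quote}
Indeed, if an event $G=\{\sum_kY_k\le M\}$ had probability $2\delta>0$, we would get
$M\ge\sum_k\Enum(Y_k1_G)\ge\delta\sum_kc_k=\infty$.

Given $\delta$, let $m_k$ be the largest $n$ with $\Pnum(T_k\ge n)\ge\delta$. Then
$\Pnum(R_{m_k}\le k)\ge\delta$ and $\Pnum(T_k>m_k)<\delta$. On the event $\{T_k\le m_k\}$,
inequality (\ref{eq: key}) gives
$$
\frac1{T_k}+\frac{\hat\alpha(T_k)}k\ge\frac1{m_k}+\frac{\hat\alpha(m_k)}k\ge\frac{\delta p_k}{k}.
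$$
Now (\ref{eq: lower}) follows from (\ref{eq: pk}) and $(*)$.

Finally, $T_k\ge k$ gives $\hat\alpha(T_k)\le\alpha(\lceil\sqrt k\,\rceil)+2/\sqrt k$. Under
(\ref{eq: Dini}) the series $\sum_k\hat\alpha(T_k)/k$ therefore converges. Hence
$\sum_nR_n/(n(n+1))=\sum_k1/T_k=\infty$ almost surely.
\qed

\medskip
The next theorem keeps the original hypotheses on $S(\pi)$. Its first part is elementary and is
included for completeness.

\begin{thm}\label{thm: marginal}
Let $X$ be a model.

\noindent (1) Almost surely $R_n/n\to0$. If $S(\pi)<\infty$, then almost surely
$\frac{\log n}{n}R_n\to0$ and $\sum_nR_n/n^2<\infty$.

\noindent (2) If $S(\pi)=\infty$, then almost surely
\begin{equation}\label{eq: lower-S}
\sum_{n\ge1}\frac1n\,\hat\beta\Bigl(\frac n{R_n}\Bigr)=\infty .
\end{equation}
If in addition $\phi(g)\to0$, however slowly, then $\sum_nR_n/n^2=\infty$ almost surely.
\end{thm}

\noindent\textit{Proof}.\;
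(1) By (\ref{eq: split}) and the ergodic theorem, $\varlimsup R_n/n\le\Pnum(I_0>\ell)$ for every
$\ell$. This gives the well-known first claim. Now let $\Enum I_0=S(\pi)<\infty$ and take
$\ell=\frac12\log n$ in (\ref{eq: split}). For fixed $M$ and large $n$,
$$
\frac{\log n}nR_n\le\frac{\log n}{\sqrt n}+\frac2n\sum_{i=1}^nI_i1_{\{I_i>M\}} .
$$
The right side tends almost surely to $2\,\Enum(I_01_{\{I_0>M\}})$, which tends to $0$ as
$M\to\infty$. The same choice of $\ell$ gives
$\sum_n\Enum R_n/n^2\le\sum_nn^{-3/2}+1+2\,\Enum I_0<\infty$.

\medskip
(2) Fix $\delta\in(0,1)$. Let $k_n\ge1$ be the least $k$ with $\Pnum(R_n\le k)\ge\delta$, so that
$\Pnum(R_n<k_n)<\delta$. Put
$$
\Lambda_n:=\{x:\pi_x\le\delta/(2n)\},\qquad s_n:=\pi(\Lambda_n).
$$
Then $\sum_ns_n/n\ge\Enum I_0+\log(\delta/2)=\infty$.

Fix $g$ and $n$, and define windows as in the previous proof. Let $G_i$ be the event that
$X_i\in\Lambda_n$ and that in the window of $i$ the sequence takes at most $k_n$ values, none of
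them equal to $X_i$. Consider the times $s\in[1,n]$ at which $G_s$ occurs. Two of them with the
same value of $X_s$ are less than $g$ apart, so each value accounts for at most $g$ of them. If $i$
is the first of them, they all lie in $[i,i+g)$ or in the window of $i$. Their number is thus at
most $g+gk_n$, and by stationarity $\Pnum(G_0)\le2gk_n/n$.

For a fixed $x\in\Lambda_n$, the probability that the window of $0$ contains at most $k_n$ values
and avoids $x$ is at least $\delta-n\pi_x\ge\delta/2$. The definitions of $\beta$ and $\phi$
therefore give
$$
\frac{2gk_n}n\ge\Pnum(G_0)\ge
\max\Bigl\{\frac{\delta s_n}2-\beta(g),\ \Bigl(\frac\delta2-\phi(g)\Bigr)s_n\Bigr\}.
$$
The first bound holds for all $g$, so $\hat\beta(n/k_n)\ge\delta s_n/4$. Hence
$\hat\beta(n/R_n)\ge\delta s_n/4$ on $\{R_n\ge k_n\}$, and $(*)$ gives (\ref{eq: lower-S}). If
$\phi(g)\to0$, fix $g$ with $\phi(g)\le\delta/4$. The second bound gives
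$k_n/n\ge\delta s_n/(8g)$, and $(*)$ applies to $Y_n=R_n/n^2$.
\qed

\medskip
We turn to optimality. Call $f$ a \emph{regular speed} if it is an increasing homeomorphism of
$[1,\infty)$ onto itself and $f(x)/x$ is non-increasing. The constants implied by $O(\cdot)$ may
depend on the model and, in almost sure statements, on the sample.

\begin{thm}\label{thm: sharp}
Let $a:\Nnum\to[0,1]$ be non-increasing with limit $0$.

\noindent (1) Let $f(n)$ be any positive sequence. The bound $\Enum R_n=O(f(n))$ holds for every
model with $h<\infty$ and $\beta\le a$ if and only if
\begin{equation}\label{eq: test-finite}
n\,\hat a(\log n)=O(f(n)).
\end{equation}
If $\sum_na(n)/n<\infty$, the same equivalence holds for the almost sure bound $R_n=O(f(n))$.

\noindent (2) Let $f$ be a regular speed. If
\begin{equation}\label{eq: test-infinite}
\sum_{n\ge1}\Bigl[\frac{f(n)}{n^2}+a(n)\log\frac{f(n+1)}{f(n)}\Bigr]<\infty,
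\end{equation}
then $\varlimsup R_n/f(n)=\infty$ almost surely for every model with $h=\infty$ and $\alpha\le a$.
If the series diverges, there is a model with $h=\infty$ and $\alpha\le\beta\le a$ for which
$R_n=O(f(n))$ almost surely.

\noindent (3) The implication (\ref{eq: old-infinite}) holds for every model with $\beta\le a$ if
and only if $a(g)=O(g^{-\gamma})$ for every $\gamma>0$.
\end{thm}

\noindent\textit{Proof}.\;
\textit{Sufficiency.} In (1) this is Theorem \ref{thm: rate}(1).

For (2), let $t:=f^{-1}$, so that $t(y)/y$ is non-decreasing. We have
$$
\int_1^\infty\frac{f(x)-1}{x^2}\,dx=\int_1^\infty\frac{dy}{t(y)},\qquad
\sum_{n\ge1}a(n)\log\frac{f(n+1)}{f(n)}=\int_1^\infty a(\lfloor t(y)\rfloor)\frac{dy}y .
$$
Thus (\ref{eq: test-infinite}) says that both integrals in $y$ are finite. The choice
$g=\lfloor t(\sqrt y)\rfloor$ gives
$$
\hat a(t(y))\le a(\lfloor t(\sqrt y)\rfloor)+\frac{t(\sqrt y)}{t(y)}
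\le a(\lfloor t(\sqrt y)\rfloor)+\frac1{\sqrt y}.
$$
Substituting $y=u^2$, we see that the decreasing function $1/t(y)+\hat a(t(y))/y$ is integrable on
$[1,\infty)$. If a sample satisfies $R_n\le Cf(n)$ for all $n$, then $T_k\ge t(k/C)$ for $k\ge C$,
and so the series in (\ref{eq: lower}) converges. By Theorem \ref{thm: rate}(2) such samples have
probability zero.

For (3), the choice $g=\lceil u^{1/(1+\gamma)}\rceil$ with $\gamma$ large shows that
$\hat a(u)=O(u^{-\theta})$ for every $\theta<1$. If a sample satisfies
$R_n=O(n/(\log n)^{1+\vep})$, then taking $\theta>1/(1+\vep)$ shows that the series in
(\ref{eq: lower-S}) converges. By Theorem \ref{thm: marginal}(2) such samples have probability zero.

\medskip
\noindent\textit{A family of examples.} The dependent examples below are all built from a
discrete-time infinite-server queue. For $j\ge1$ choose integers $L_j,N_j\ge1$ and weights
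$w_j\ge0$ with $\sum_jw_j\le1$. Put $q_j:=w_j/L_j$ and $N_0:=1$. Let $J_i,U_i$ $(i\in\Znum)$ be
independent, with $U_i$ uniform on $(0,1]$, $\Pnum(J_i=j)=q_j$ for $j\ge1$, and $J_i=0$ otherwise.
If $J_i=j\ge1$, a particle of type $j$ is born at time $i$, and it is alive at the times
$i,\dots,i+L_j-1$. The expected number of particles alive at a given time is $\sum_jw_j$, so this
number is almost surely finite. Put
$$
W_i:=\bigl(J_i,\lceil N_{J_i}U_i\rceil\bigr),\qquad
K_n:=\hbox{the largest type alive at time $n$ ($0$ if there is none)}.
$$
For $i\le0$, consider the event that a particle of type at least $j$ is born at $i$ and is alive at
$0$. These events are independent, and their probabilities sum to $\sum_{l\ge j}w_l$. Since
$1-e^{-x}\ge x/2$ on $[0,1]$,
\begin{equation}\label{eq: K}
\Pnum(K_0\ge j)\ge\frac12\sum_{l\ge j}w_l .
\end{equation}

In each example $X_n$ will be a fixed function of $U_n$ and of the triples $(n-i,J_i,U_i)$, where
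$i$ runs over the birth times of the particles alive at $n$. Such an $X$ is stationary and ergodic.
Replace $(J_i,U_i)_{i\le0}$ by an independent copy and call the resulting sequence $X'$. Then
$(X'_n)_{n\ge g}$ is independent of $(X_n)_{n\le0}$ and has the same law as $(X_n)_{n\ge g}$. It
coincides with $(X_n)_{n\ge g}$ unless, in one of the two copies, a particle born at a time
$\le0$ is alive at time $g$. Therefore
\begin{equation}\label{eq: beta}
\beta(g)\le2\sum_{j:\,L_j>g}w_j .
\end{equation}

\medskip
\noindent\textit{Necessity in (1).} Suppose that (\ref{eq: test-finite}) fails. Choose
$3\le n_1<n_2<\cdots$ so that, with $b_j:=\hat a(\log n_j)$,
$$
b_j\le1,\qquad n_j/\log n_j\ge4^j,\qquad f(n_j)\le4^{-j}n_jb_j .
$$
Take $L_j:=\lceil\frac12b_j\log n_j\rceil$, $w_j:=2^{-j-2}b_j$ and $N_j:=n_j^3$. Let $X_n$ be the
finite set of pairs $(n-i,W_i)$, where $i$ runs over the birth times of the particles alive at $n$.
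This is a Markov chain on a countable set.

If $g<L_j$, then $a(g)\ge b_j-g/\log n_j\ge b_j/2$. So (\ref{eq: beta}) gives $\beta\le a$. By
(\ref{eq: hat}) we have $b_j\log n_j\ge1$, hence $L_j\le b_j\log n_j$ and
$$
2^{-j-2}\le q_j\log n_j\le2^{-j-1}.
$$
Since $X$ is a stationary coding of the i.i.d.\ sequence $W$,
$$
h\le H(W_0)=H(J_0)+3\sum_jq_j\log n_j<\infty .
$$

The interval $[1,n_j]$ contains at least $n_j/(4L_j)$ disjoint blocks of length $2L_j$. Call a
block good if a particle of type $j$ is born in its first half. Blocks are good independently, each
with probability $1-(1-q_j)^{L_j}\ge w_j/2$. The number of good blocks is thus binomial with mean
$\mu_j\ge n_jq_j/8\ge2^{j-5}$. By Chebyshev's inequality it is less than $\mu_j/2$ with probability
at most $4/\mu_j$. Also, the probability that two particles of type $j$ born in $(-n_j,n_j]$ have
the same value of $W$ is at most $2n_j^2/N_j=2/n_j$. Both bounds are summable, so almost surely
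neither event occurs for large $j$.

For such $j$, a particle of type $j$ is alive at no fewer than $L_j\mu_j/2$ times in $[1,n_j]$. The
values of $X$ at these times are distinct. Indeed, $X_s=X_{s'}$ gives $W_{s-u}=W_{s'-u}$, where
$u<L_j$ is the age of such a particle, and this forces $s=s'$. Hence almost surely, for large $j$,
$$
R_{n_j}\ge n_jw_j/16\ge2^{j-6}f(n_j).
$$
By Fatou's lemma, $\Enum R_{n_j}/f(n_j)\to\infty$ as well.

\medskip
\noindent\textit{Necessity in (2).} Put $t_j:=t(2^j)$ and $v_j:=2^j/t_j$, so that
$1=v_0\ge v_1\ge\cdots$. If (\ref{eq: test-infinite}) fails, then $\sum_jv_j=\infty$ or
$\sum_ja(\lfloor t_j\rfloor)=\infty$.

In the first case an i.i.d.\ model suffices. If $\lim v_j>0$, then $n=O(f(n))$ and any law of
infinite entropy will do. Otherwise, for each $j\ge0$ spread the mass $v_j-v_{j+1}$ evenly over
$2^j$ points, using disjoint sets of points for different $j$. Then
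$$
S(\pi)\ge\log2\cdot\sum_jj(v_j-v_{j+1})=\log2\cdot\sum_{j\ge1}v_j=\infty .
$$
If $2^m\le f(n)<2^{m+1}$, then $n<t_{m+1}$ and $\Enum R_n\le2^{m+1}+nv_{m+1}\le4f(n)$. By
(\ref{eq: SLLN}), $R_n=O(f(n))$ almost surely.

In the second case take
$$
L_j:=\lfloor t_j\rfloor,\qquad w_j:=\tfrac12\bigl(a(L_j)-a(L_{j+1})\bigr),\qquad
X_n:=\lceil2^{K_n}U_n\rceil ;
$$
the numbers $N_j$ play no role here. By (\ref{eq: beta}), $\beta\le a$. Given $(J_i)_{i\le1}$ and
$(U_i)_{i\le0}$, the variable $X_1$ is uniform on $2^{K_1}$ points. So (\ref{eq: h}) and
(\ref{eq: K}) give
$$
h\ge\log2\cdot\Enum K_1\ge\frac{\log2}4\sum_{j\ge1}a(L_j)=\infty .
$$
The probability that a particle of type $j$ is alive at some time in $[1,L_j]$ is at most $2w_j$.
Almost surely this happens for no $j$ beyond some random $j_0$. If $K_i=j>j_0$ for some
$i\in[1,n]$, then $n>t_j$, that is, $2^j<f(n)$. Thus none of $X_1,\dots,X_n$ exceeds
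$\max\{2^{j_0},f(n)\}$, and $R_n\le f(n)$ for large $n$.

\medskip
\noindent\textit{Necessity in (3).} Suppose that for some $\gamma\ge1$ we have
$a(g)\ge g^{-\gamma}$ for infinitely many $g$. Choose $L_1<L_2<\cdots$ among these $g$, with
$L_j\ge4^j$, and put
$$
w_j:=2^{-j-1}L_j^{-\gamma},\qquad N_j:=2^{\lceil1/w_j\rceil}.
$$
Let $X_n:=W_i$, where $i$ is the latest birth time of a particle of type $K_n$ alive at $n$, and let
$X_n:=(0,1)$ if $K_n=0$. Again (\ref{eq: beta}) gives $\beta\le a$.

Given $(J_i)_{i\in\Znum}$, the variable $X_0$ is uniform on $N_{K_0}$ points, so
$S(\pi)\ge\Enum\log N_{K_0}$. This expectation is infinite, because by (\ref{eq: K}) we have
$\Pnum(K_0\ge j)\log N_j\ge\frac12\log2$ for all $j$.

Put $\vep:=1/(2\gamma)$. Since $w_j\le1/4$, we have $\log N_j\le1/w_j$ and
$$
q_j(\log N_j)^{1+\vep}\le w_j^{-\vep}/L_j\le2^{(1-j)/2}.
$$
Let $R_n^W$ be the number of distinct values among $W_1,\dots,W_n$. The $N_j$ are distinct powers
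of $2$, so
$$
\Enum R_n^W\le1+\sum_{j\ge1:\,N_j\le\sqrt n}N_j+n\sum_{j:\,N_j>\sqrt n}q_j
=O\Bigl(\frac n{(\log n)^{1+\vep}}\Bigr).
$$
By (\ref{eq: SLLN}) the same bound holds almost surely for $R_n^W$. Finally, $R_n$ exceeds
$R_n^W+1$ by at most the number of particles alive at time $1$. Hence (\ref{eq: old-infinite})
fails for this $\vep$.
\qed

\begin{rem}
\noindent (1) Let $h<\infty$. Since $C$ is arbitrary in (\ref{eq: upper}), almost surely
$$
R_n=o\Bigl(\frac{n\log\log n}{\log n}\Bigr)\ \hbox{ if }\beta(g)=O(e^{-cg}),\qquad
R_n=o\Bigl(\frac n{(\log n)^{\gamma/(1+\gamma)}}\Bigr)\ \hbox{ if }\beta(g)=O(g^{-\gamma}),
$$
where $c,\gamma>0$. By the example for Theorem \ref{thm: sharp}(1), neither order can be lowered,
even for Markov chains.

\smallskip
\noindent (2) Condition (\ref{eq: Dini}) is the exact threshold for the last statement of Theorem
\ref{thm: rate}(2). If $\sum_na(n)/n=\infty$ and $0<\delta<1$, then Theorem \ref{thm: sharp}(2)
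gives a model with $h=\infty$, $\beta\le a$ and $R_n=O(n^\delta)$ almost surely. The test
(\ref{eq: test-infinite}) still applies beyond this threshold. For instance, let
$a(n)\asymp(\log n)^{-\gamma}$ with $0<\gamma\le1$, and let $f(x)$ be a multiple of
$\exp((\log x)^\theta)$ for large $x$, with $0<\theta<1$. Then (\ref{eq: test-infinite}) holds if
and only if $\theta<\gamma$.

\smallskip
\noindent (3) By Theorem \ref{thm: marginal}, the i.i.d.\ criterion that $S(\pi)<\infty$ if and only
if $\sum_nR_n/n^2<\infty$ almost surely extends to every $\phi$-mixing model.

\smallskip
\noindent (4) When $h<\infty$ and $\sum_na(n)/n=\infty$, we have determined the worst-case order of
$\Enum R_n$ only. The exact almost sure order in that case is left open.
\end{rem}

\end{document}
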